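# A Polynomial Lower Bound on the Number of Newton Systems for Symmetric Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study how many Newton systems are needed to solve an absolute-value linear complementarity problem of order $n$ whose matrix $A$ is symmetric with eigenvalues in $[2,n]$. We allow every randomized method that learns about $A$ only through exact products with $A$ and exact solutions of systems with matrix $A+D$, where $D\succeq -I$ is diagonal. Every such method needs $\Omega(n^{1/12}/\log^{1/4}n)$ of these operations in the worst case, even to reach relative error $1/2$. The construction also applies to the linear program $\max\{c^Tz:\|Bz\|_\infty\le1\}$ with $d$ variables and $n\ge d^5$ rows. A method that reads the rows in passes and stores $n/d^2$ bits needs $\Omega((d/(\Gamma^2\log n))^{1/3})$ passes to find the optimal value within a factor $\Gamma$. For $16\log_2n\le\Gamma\le\sqrt d$, this is sharp up to factors logarithmic in $n$.

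## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The absolute-value linear complementarity problem of Noor et al. [1] asks for $x$ with

$$x\le0,\qquad Ax-|x|-b\le0,\qquad x^T(Ax-|x|-b)=0. \tag{1}$$

With $y=-x$, this is the ordinary linear complementarity problem for $A+I$. If $A$ is symmetric positive definite, it is the convex program

$$\min_{y\ge0}\ \tfrac12y^T(A+I)y+b^Ty. \tag{2}$$

Li, Han, and Yang [2] combined the power penalty of Wang and Yang [3] with the generalized Newton method of Mangasarian [4]. They replace (1) by

$$Ax_\lambda-|x_\lambda|+\lambda[x_\lambda]_+^{1/\ell}=b,\qquad \ell\ge1, \tag{3}$$

and each of their steps solves a system with matrix $A+D$, where $D\succeq-I$ is diagonal. On a tridiagonal M-matrix they report nine iterations for every tested order from $8$ to $1024$. Active-set methods [5] and interior-point methods [6] solve systems of the same form. This raises the question of whether some rule for choosing diagonals and right-hand sides solves every symmetric positive definite problem in a bounded, or polylogarithmic, number of steps.

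The known general upper bounds are polynomial. Interior-point methods use $O(\sqrt n)$ systems per digit of accuracy [6]. Up to logarithmic factors, this drops to $\sqrt d$ for linear programs in $d$ variables [7], and an interior-point method achieves $n^{1/3}$ for symmetric M-matrices [8]. For $\ell_\infty$ regression to fixed accuracy, Jambulapati, Liu, and Sidford [9] obtained $d^{1/3}$, following the width-reduction method of Christiano et al. [10].

The lower bounds known to us do not answer the question.

- Those of Todd and Ye [11] and of Allamigeon et al. [12] concern particular classes of interior-point methods.
- Bounds for matrix-vector products [13], parallel first-order oracles [14], and ball oracles [15] do not allow linear solves.
- For linear programs read in passes, the two-dimensional bound of Assadi, Karpov, and Zhang [16] forces at most logarithmically many passes. The polynomial bound of Assadi, Chen, and Khanna [17] for minimum cuts uses exponentially large capacities.

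We show that the answer is negative for all methods that access $A$ only through products and such systems (Theorem 10). The matrices are symmetric with eigenvalues in $[2,n]$, and the systems are solved exactly. The method may use randomness and unlimited computation between solves. The bound also holds for (3) when $\lambda\ge n^3$ (Corollary 11). Our matrices satisfy the positive definiteness assumption of [2], but they are not M-matrices.

The same construction gives polynomial lower bounds for linear programs with $d$ variables and $n\ge d^5$ rows (Theorem 12). For methods that read the rows in passes and store $n/d^2$ bits, it shows that the exponent $1/3$ in [9] cannot be lowered.

The hard instance hides a chain of linear dependencies among Gaussian constraints, and only one link can be exposed at a time. Two earlier ideas are used. The chain is a geometric form of pointer chasing [18]. Each link is concealed by the fact that a random subset sum is nearly independent of the list of summands [19].

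Section 2 gives the model and standard tools. Section 3 constructs and analyzes the chain. Section 4 proves the bound for (1), and Section 5 treats linear programming.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, TV for total variation distance, and KL for relative entropy. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. A GOE matrix is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. All rules used by a method are assumed measurable, and $o(1)$ refers to $n\to\infty$.

**Definition 1.** Let $A\succeq2I$. A *Newton system* is specified by $r\in\mathbb R^n$ and a diagonal $D$ with entries in $[-1,\infty]$. Its answer is the pair $(x,Ax)$, where

$$(Ax)_i+D_{ii}x_i=r_i\ \text{ if }D_{ii}<\infty,\qquad x_i=r_i\ \text{ if }D_{ii}=\infty.$$

A *Newton-type method* knows $b$ and chooses each system from its earlier answers and a random seed. It has no other access to $A$.

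Infinite entries give active-set steps. Taking all entries infinite gives a product with $A$.

**Lemma 2** (see [20]).

(a) $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ *and* $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

(b) *Relative to a product measure, the sum of the relative entropies of the marginals is at most the joint relative entropy.*

(c) *Let $f$ be a function of $N$ independent variables that changes by at most $h$ when one variable changes. If $f_1,\dots,f_K$ each have the law of $f$, then $\mathbb E\max_if_i\le\mathbb Ef+h\sqrt{N\log K/2}$.*

**Lemma 3** (see [20, 21]). *If $v\in\mathbb R^m$ is standard Gaussian and $0<t\le m$, then $|\|v\|^2-m|\le4\sqrt{mt}$ except with probability $2e^{-t}$. The singular values of a standard Gaussian $N\times p$ matrix, $N\ge p$, lie within $\sqrt p+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$. For large $n$, a GOE matrix of order at most $n$ has norm at most $n$ except with probability $e^{-n}$.*

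Let $H$ be GOE, $\sigma>0$, and $x\ne0$. By rotation invariance, $\sigma Hx$ is centered Gaussian with covariance $\sigma^2(\|x\|^2I+xx^T)$. We denote its density by $\varphi_x$. The compression of $H$ to $x^\perp$ is GOE and is independent of $Hx$.

**Lemma 4** (Kac–Rice formula; see [22, Chapter 6]). *Let $F$ be symmetric, $r\ne0$, and $x=(F+\sigma H)^{-1}r$. The joint law of $(x,H)$ is*

$$|\det(F+\sigma H)|\;\varphi_x(r-Fx)\,dx\;\mathbb P(dH\mid\sigma Hx=r-Fx),$$

*where the last factor is the Gaussian conditional law for fixed $x$.*

## 3. A Hidden Chain of Constraints and Its Properties

Fix positive integers $k,m,s,M$ with $s\le m$, and put

$$N=sM,\qquad\alpha=\sqrt{(1-1/m)/s}.$$

A *layer* is a standard Gaussian $N\times2m$ matrix $X$ whose rows $X_i$ are divided into $s$ bins of size $M$. Independently of $X$, choose a set $S$ containing one uniformly random index from each bin, and a standard Gaussian $g\in\mathbb R^{2m}$. The *link* of the layer is

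$$\eta=\alpha\sum_{i\in S}X_i+\frac{g}{\sqrt m}. \tag{4}$$

It is a standard Gaussian vector.

For $0\le j\le k$ we define a law $\mathbb P_j$. Draw independent standard Gaussian vectors $v_0,\dots,v_k\in\mathbb R^m$, and put $\eta_i=(v_{i-1},-v_i)$. Given these, draw layers $B_1,\dots,B_k$ independently, together with their sets $S_i$ and vectors $g_i$. Layer $i$ is conditioned to have link $\eta_i$ if $i\le j$, and is unconditioned otherwise. Each layer by itself keeps its original law.

For $z=(z_0,\dots,z_{k-1})\in\mathbb R^{km}$, set $z_k=0$ and define

$$Bz=\big(B_j(z_{j-1},z_j)\big)_{j=1}^k,\qquad c=(v_0,0,\dots,0). \tag{5}$$

We call the chain *closed* under $\mathbb P_k$ and *open* under $\mathbb P_{k-1}$. The first lemma shows that the two cases have very different geometry.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $m\ge C_0\log n$, $N\ge100m$, and $kN\le n$. Then the following hold with probability $1-o(1)$.*

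(a) *In both cases, $\|c\|^2\le2m$, $\|B\|^2\le8N$, and $\|z\|\le2\sqrt k\,\|Bz\|_\infty$ for all $z$.*

(b) *If the chain is closed, there is $u\ge0$ with*

$$\|u\|_1\le k\sqrt s,\qquad\|u\|^2\le k,\qquad\|B^Tu-c\|^2\le8k.$$

(c) *If the chain is open, $\bar z=(v_0,\dots,v_{k-1})$ satisfies*

$$c^T\bar z\ge m/2,\qquad\|\bar z\|^2\le2km,\qquad\|B\bar z\|_\infty\le C_0\sqrt{m\log n}.$$

*Proof.* By Lemma 3 and a union bound, we may assume the following for all $j$:

- $|\|v_j\|^2-m|\le8\sqrt{m\log n}\le m/2$;
- $\|g_j\|^2\le4m$;
- the singular values of $B_j$ lie in $[\sqrt N/2,2\sqrt N]$.

These give the first two bounds in (a). They also give $\|(z_{j-1},z_j)\|\le2\|Bz\|_\infty$, which implies the third.

For (b), let $u$ equal $\alpha$ on $S_1,\dots,S_k$ and zero elsewhere. By (4), layer $j$ contributes $\eta_j-g_j/\sqrt m$ to the blocks $j-1,j$ of $B^Tu$. The links telescope to $c$. Each block meets at most two layers, so $\|B^Tu-c\|^2\le2\sum_j\|g_j\|^2/m\le8k$.

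For (c), only the last bound needs proof. Given $S_j$, a row of layer $j<k$ has the form $\theta\eta_j+\sqrt{1-\theta^2}\,g'$, where $\theta\in\{0,\alpha\}$ and $g'$ is standard Gaussian and independent of $\eta_j$. Its inner product with $(v_{j-1},v_j)$ is

$$\theta(\|v_{j-1}\|^2-\|v_j\|^2)+\sqrt{1-\theta^2}\;g'^T(v_{j-1},v_j).$$

The rows of layer $k$ are independent of $v_{k-1}$. A Gaussian tail bound and a union bound over the rows finish the proof. $\square$

We next show that the two cases are hard to tell apart.

**Definition 6.** A *layer procedure with $\beta$-bit answers* knows $v_0$ and a random seed. In each round it visits the layers in the order $k,k-1,\dots,1$. At layer $j$ it obtains an arbitrary $\beta$-bit function of $B_j$, and it may also obtain one exact product $B_jz$ with $z\in\mathbb R^{2m}$. Each request may depend on all earlier answers. Its *view* consists of $v_0$, the seed, and the answers.

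**Lemma 7.** *A deterministic adaptive strategy obtains $\Lambda\ge m$ bits and at most $s$ exact products from one unconditioned layer. Let $\tau$ be its list of answers. Then*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\eta\mid\tau),N(0,I)\big)\le3\sqrt{s\Lambda/M}.$$

*Proof.* We may assume that $s\Lambda\le M$. We may also assume that exactly $s$ products are requested, with orthonormal vectors.

For each string $\omega\in\{0,1\}^\Lambda$, run the strategy with its bit answers replaced by $\omega$. Let $Z$ be the matrix of requested vectors, and complete it to an orthogonal matrix $(Z,Z')$. Put

$$(Y^\omega,Y'^\omega)=(XZ,XZ').$$

Each new direction depends only on earlier products and is orthogonal to the earlier directions. Hence $(Y^\omega,Y'^\omega)$ is standard Gaussian.

Let $\omega^*$ be the true string and $(Y,Y')$ the corresponding pair, so that $\tau=(\omega^*,Y)$. We treat $Z'^T\eta$ and $Z^T\eta$ in turn.

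The law of $(\omega^*,Y,Y')$ has density at most $2^\Lambda$ relative to a uniform string and an independent Gaussian matrix. By the chain rule, the conditional law of $Y'$ given $\tau$ has expected relative entropy at most $\Lambda$ from the Gaussian law.

The $M$ simultaneous cyclic shifts of $S$ within the bins partition the rows, and each has the law of $S$. By Lemma 2(b), the rows $Y'_S$, given $(\tau,S)$, have expected relative entropy at most $\Lambda/M$. We may therefore replace them by fresh Gaussian rows at a cost of $\sqrt{\Lambda/(2M)}$ in expected total variation. After this replacement, $Z'^T\eta$ is standard Gaussian and independent of $(\tau,Z^T\eta)$.

Given $\tau$, the vector $Z^T\eta$ has law

$$\mu_Y=M^{-s}\sum_SN\Big(\alpha\sum_{i\in S}Y_i,\ I_s/m\Big).$$

Let $f(Y)=\mathrm{TV}(\mu_Y,N(0,I_s))$. We first bound its mean for a standard Gaussian $Y$.

Let $\phi$ be the standard normal density, and let $\phi_\theta$ be the joint density of two standard normals with correlation $\theta$. Direct integration gives

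$$\int\frac{\phi_\theta(t,t)}{\phi(t)}\,dt=\frac1{1-\theta}.$$

Expand the square of the density of $\mu_Y$ using two independent sets $S,S'$. The correlation is then $\theta=(1-1/m)|S\cap S'|/s$. By convexity, $1-(1-1/m)t\ge m^{-t}$ on $[0,1]$. Hence

$$1+\mathbb E\chi^2(\mu_Y,N(0,I_s))=\mathbb E(1-\theta)^{-s}\le\mathbb E\,m^{|S\cap S'|}\le(1+m/M)^s.$$

Since $sm\le M$, Lemma 2(a) gives $\mathbb Ef\le\sqrt{sm/M}$.

Changing one row of $Y$ changes $f$ by at most $1/M$. For the true $Y$, Lemma 2(c) now gives

$$\mathbb Ef(Y)\le\mathbb E\max_\omega f(Y^\omega)\le\sqrt{sm/M}+\sqrt{s\Lambda/(2M)}.$$

Adding the replacement cost proves the lemma. $\square$

**Theorem 8.** *Let $\beta\ge m$. Suppose that a layer procedure with $\beta$-bit answers uses at most $k-1$ rounds and at most $s$ products from each layer. Then the laws of its view in the closed and open cases are at total variation distance at most*

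$$3\sqrt{k^3s\beta/M}. \tag{6}$$

*Proof.* Put $\delta=3\sqrt{sk\beta/M}$. We prove the following by induction on $j=1,\dots,k$. For every such procedure with $j-1$ rounds, the laws of (view, $v_j$) under $\mathbb P_j$ and $\mathbb P_{j-1}$ are at distance at most $(j-1)\delta$. For $j=1$ the laws coincide, and $j=k$ gives the theorem.

Let $j\ge2$. Let $\psi(X,\eta)$ be the joint density of a layer and its link, relative to the product of their laws. It exists because of the noise in (4). Let $\mathcal R$ consist of the seed, all the $v_i$, and all layer matrices except $B_j$. On $(\mathcal R,B_j)$ we have

$$d\mathbb P_j/d\mathbb P_{j-1}=\psi(B_j,\eta_j).$$

Let $\pi$ be the view up to and including the last answer of layer $j$. Under both $\mathbb P_{j-1}$ and $\mathbb P_{j-2}$, the matrix $B_j$ is Gaussian and independent of $\mathcal R$. Every request is determined by earlier answers. So the law of $B_j$ given $(\pi,\mathcal R)$ is obtained by conditioning the Gaussian law successively on the answers of layer $j$. It is a function $\nu_\pi$ of $\pi$ alone, and is the same under both measures. Put

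$$h_\pi(\eta)=\int\psi(X,\eta)\,\nu_\pi(dX).$$

The likelihood ratio of $(\pi,\mathcal R)$ is $h_\pi(\eta_j)$, and (view, $v_j$) is a function of $(\pi,\mathcal R)$. The required distance is therefore at most

$$\mathbb E_{j-1}[1-h_\pi(\eta_j)]_+. \tag{7}$$

The record $\pi$ involves only $j-2$ visits to each of the layers $1,\dots,j-1$. Under $\mathbb P_{j-1}$ and $\mathbb P_{j-2}$, the other layers are independent Gaussian matrices, which a procedure can generate from its seed. The induction hypothesis thus applies to $(\pi,v_{j-1})$. Moreover, $v_j$ is independent of this pair under both laws. Since the integrand lies in $[0,1]$, (7) is at most

$$(j-2)\delta+\mathbb E_{j-2}[1-h_\pi(\eta_j)]_+.$$

Under $\mathbb P_{j-2}$, the vector $\eta_j$ is standard Gaussian and independent of $\pi$. So the last expectation is the expected distance between $N(0,I)$ and the conditional law of the link of layer $j$ given its answers. Once $\mathcal R$ is fixed, these answers come from a deterministic strategy. Lemma 7 with $\Lambda=k\beta$ bounds the expectation by $\delta$. $\square$

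## 4. The Lower Bound for Newton-Type Methods

A layer procedure can solve the relevant Newton systems only to finite precision. We first show that a tiny random perturbation of the matrix makes the remaining digits useless.

### 4.1. Simulation of Exact Solves

**Lemma 9.** *There is an absolute constant $a\ge4$ such that the following holds for large $n$, with $\sigma=n^{-a}$ and $G$ a GOE matrix of order $n$. Suppose that a randomized algorithm makes $q\le n/2$ exact queries of the form*

$$(J_0+\sigma G+W)^{-1}r,\qquad W\text{ diagonal},\quad0\preceq W\preceq I.$$

*Then there is a simulator, not depending on $J_0$, that makes at most $3q$ requests for $J_0r$ or $(J_0+W)^{-1}r$, each answered with error at most $\sigma^2\|r\|$. For every fixed symmetric $J_0$ with $n^{-1}I\preceq J_0\preceq I$, the output laws of the algorithm and the simulator are at distance at most $1/n$.*

*Proof.* Write $O^*(t)$ for a quantity bounded by $n^{O(1)}t$, with an exponent independent of $a$. Put $J=J_0+\sigma G$.

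Let $V$ be the span of the earlier answers, and let $P$ be the orthogonal projector onto $V^\perp$. The answers determine $J$ on $V$, and hence, by symmetry, they determine $J-PJP$. Let $H$ be the compression of $G$ to $V^\perp$, and put

$$\bar J=(J-PJP)+PJ_0P.$$

Assume that after $t$ queries $H$ is GOE given the past, and that $\|\bar J-J_0\|\le2tn\sigma$. Both hold for $t=0$. We simulate the next answer and restore these properties, with total variation error $O^*(\sqrt\sigma)$. The errors add over the queries, so the lemma follows for large $a$.

*Step 1: normalization.* The compression of $J+W$ to $V$ is known and positive definite. By subtracting a known vector $(J+W)x_0$ with $x_0\in V$, we may assume that $r\in V^\perp$. If $r=0$, there is nothing to simulate. Otherwise we scale so that $\|r\|=1$.

Let $F$ be the Schur complement of $\bar J+W$ on $V^\perp$. Its eigenvalues lie in $[1/(2n),3]$. The answer $w$ is determined by the known data and by

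$$x=Pw=(F+\sigma H)^{-1}r.$$

Put $\bar x=F^{-1}r$, so that $1/3\le\|\bar x\|\le2n$.

*Step 2: the law of the answer.* Consider the following reference law. Draw $\xi$ with density $\varphi_{\bar x}$, set $x=F^{-1}(r-\xi)$, and draw $H$ conditioned on $\sigma Hx=\xi$. By Lemma 4, the true law has density

$$|\det(I+\sigma F^{-1}H)|\,\frac{\varphi_x(\xi)}{\varphi_{\bar x}(\xi)}$$

relative to it. If $\|H\|\le n$, both $\|x-\bar x\|$ and $\|\xi\|$ are $O^*(\sigma)$, so this density is $1+O^*(\sigma)$. By Lemma 3, the two laws are at distance $O^*(\sigma)$.

Under the reference law, the compression of $H$ to $x^\perp$ is GOE given $x$. If $\|H\|\le n$, the new $\bar J$ differs from the old one by at most $2n\sigma$. Thus both properties are restored.

*Step 3: sampling the answer.* The simulator proceeds as follows.

1. Request $w_1\approx(J_0+W)^{-1}r$.
2. Draw $\xi\in V^\perp$ with density $\varphi_{Pw_1}$.
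3. Request $J_0Pw_1$, and use it to form $e\approx r-\xi-(\bar J+W)w_1$.
4. Request $w_2\approx(J_0+W)^{-1}e$.
5. Use $x=P(w_1+w_2)+\zeta$, where $\zeta\sim N(0,\sigma^3I)$ is drawn independently in $V^\perp$.

We have $Pw_1=\bar x+O^*(\sigma)$. Except with probability $e^{-n}$, we also have $\|e\|=O^*(\sigma)$. Since $\bar J-J_0=O^*(\sigma)$, it follows that

$$P(w_1+w_2)=F^{-1}(r-\xi)+O^*(\sigma^2).$$

The noise $\zeta$ has standard deviation $\sigma^{3/2}$. Dropping the error term therefore changes the law of $x$ by $O^*(\sqrt\sigma)$.

Given $w_1$, the vector $F^{-1}(r-\xi)+\zeta$ is Gaussian with mean $\bar x$. Its covariance differs from the reference covariance of $x$ by $O^*(\sigma^3)$, and the reference covariance is at least $\sigma^2I/81$. These two Gaussian laws are thus at distance $O^*(\sigma)$. $\square$

### 4.2. The Number of Newton Systems

**Theorem 10.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, some $b\in\mathbb R^n$ with $\|b\|\le2\sqrt n$ has the following property. Suppose that a randomized Newton-type method uses at most $q$ Newton systems. Suppose also that, for every symmetric $A$ with $2I\preceq A\preceq nI$, it returns with probability at least $2/3$ a vector $x$ satisfying*

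$$\|x-x^*\|\le\tfrac12\|x^*\|,$$

*where $x^*$ solves (1). Then*

$$q\ge c_0\,\frac{n^{1/12}}{(\log n)^{1/4}}.$$

*Proof.* *Step 1: the instance.* For a small constant $c_1>0$, set

$$s=k=\lfloor c_1n^{1/12}(\log n)^{-1/4}\rfloor,\quad m=\lceil16C_0^2k^3\log n\rceil,\quad M=\lfloor(n-1)/k^2\rfloor.$$

Lemma 5 applies. Let $\bar B$ consist of the row $-c^T$, the rows of $B$, and enough zero rows to make $n$ rows. With $\sigma$ from Lemma 9 and an independent GOE matrix $G$, put

$$J_0=(I+\bar B\bar B^T)^{-1},\quad A=2I+(J_0+\sigma G)^{-1},\quad b=(-2k^{3/2},1,\dots,1)^T.$$

With probability $1-o(1)$, the conclusions of Lemma 5 hold and $\|G\|\le n$. We work on this event. Then $\|\bar B\|^2=o(n)$, and $A=3I+\bar B\bar B^T+o(1)$ in norm. Consequently $n^{-1}I\preceq J_0\preceq I$, $2I\preceq A\preceq nI$, and

$$3I+\bar B\bar B^T\preceq A+I\preceq5I+\bar B\bar B^T. \tag{8}$$

*Step 2: the solution separates the two cases.* Let $y=-x^*\ge0$. Complementarity gives $y^T(A+I)y=-b^Ty$, so the minimum in (2) equals $b^Ty/2$.

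Suppose that the chain is closed. Take $u$ from Lemma 5(b), and let $\hat y=(1,u,0)$. By (8),

$$\hat y^T(A+I)\hat y\le5(k+1)+8k\le16k,\qquad b^T\hat y\le-k^{3/2}.$$

Minimizing (2) along the ray through $\hat y$ gives $b^Ty/2\le-k^2/32$. Since $b^Ty\ge-2k^{3/2}y_1$, we obtain

$$\|x^*\|\ge\sqrt k/32. \tag{9}$$

Suppose that the chain is open, and let $z=2k^{3/2}\bar z/(c^T\bar z)$. By Lemma 5(c) and the choice of $m$, we have $\bar Bz\le b$ and $\|z\|^2\le32k^4/m$. Therefore

$$3\|y\|^2+\|\bar B^Ty\|^2\le-b^Ty\le-z^T\bar B^Ty\le\|\bar B^Ty\|^2+\|z\|^2/4,$$

which gives

$$\|x^*\|=o(\sqrt k). \tag{10}$$

By (9) and (10), testing whether the output has norm above $\sqrt k/100$ identifies the case with probability at least $2/3-o(1)$.

*Step 3: reduction to a layer procedure.* Given a Newton system, put $W_{ii}=1/(D_{ii}+2)\in[0,1]$ and $w=(A-2I)x$. The system becomes

$$(J_0+\sigma G+W)w=r',\qquad x=r'-Ww,$$

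where $r'_i=W_{ii}r_i$ if $D_{ii}$ is finite and $r'_i=r_i$ otherwise. The vector $w$ determines both $x$ and $Ax$. By Lemma 9, it suffices to answer $3q$ approximate requests, and we may scale each so that $\|r\|=1$.

With $\Omega=W(I+W)^{-1}$, direct calculation gives

$$J_0r=r-\bar B(I+\bar B^T\bar B)^{-1}\bar B^Tr,$$

$$(J_0+W)^{-1}r=(I+W)^{-1}\Big(r+\bar B(I+\bar B^T\Omega\bar B)^{-1}\bar B^T(I+W)^{-1}r\Big).$$

Each request thus needs only $\bar Bz$, where $z=(I+\bar B^T\Omega'\bar B)^{-1}\bar B^Tp$. Here $\Omega'$ is a known diagonal matrix with $0\preceq\Omega'\preceq I$, and $p$ is a known vector with $\|p\|\le1$.

This takes two rounds. In the first, each layer reports its contributions to $\bar B^T\Omega'\bar B$ and $\bar B^Tp$. These are $O(m^2)$ numbers of size $n^{O(1)}$. Since $I+\bar B^T\Omega'\bar B\succeq I$, rounding each to $O(\log n)$ bits determines a vector $\hat z$ with $\|\bar B(\hat z-z)\|\le\sigma^2$. In the second round, one exact product from each layer gives $\bar B\hat z$.

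We obtain a layer procedure with $6q$ rounds and $\beta=O(m^2\log n)$. By Step 2, its views in the two cases are at distance at least $1/3-o(1)$. If $6q<k$, Theorem 8 applies, and

$$k^3s\beta/M=O(k^{12}\log^3n/n)=O(c_1^{12}).$$

For small $c_1$, the bound (6) is below $1/10$, a contradiction. Hence $q\ge k/6$. $\square$

**Corollary 11.** *For every $\ell\ge1$ and $\lambda\ge n^3$, Theorem 10 also holds with $x^*$ replaced by the solution $x_\lambda$ of (3).*

*Proof.* The left side of (3) is continuous and strongly monotone with modulus $1$. So $x_\lambda$ exists, is unique, and satisfies $\|x_\lambda\|\le\|b\|$.

Put $p=[x_\lambda]_+$. Equation (3) gives $\|p^{1/\ell}\|\le(n+2)\|b\|/\lambda\le3n^{-3/2}<1$, and hence $\|p\|\le3n^{-3/2}$.

The vector $x_\lambda-p$ solves (1) with $b$ replaced by $b-(A-I)p$. Since $A+I\succeq3I$, the solution of (1) is $\frac13$-Lipschitz in $b$. Thus

$$\|x_\lambda-x^*\|\le(1+n/3)\|p\|=o(1).$$

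The test based on (9) and (10) therefore still identifies the case. $\square$

## 5. Consequences for Linear Programming

For $B\in\mathbb R^{n\times d}$ of full column rank and a known $c\ne0$, let

$$\mathrm{val}(B,c)=\max\{c^Tz:\|Bz\|_\infty\le1\}.$$

Its reciprocal is the value of the $\ell_\infty$ regression problem $\min\{\|Bz\|_\infty:c^Tz=1\}$. A *$\Gamma$-approximation* is a number $t$ with $t\le\mathrm{val}(B,c)\le\Gamma t$.

A *$\beta$-bit pass method* reads the rows repeatedly in their given order and retains $\beta$ bits between rows. Its computation is unrestricted. This covers finite-precision Newton methods that form $B^TWB$ and compute each weight from its row and from stored earlier iterates or normal matrices.

**Theorem 12.** *There is an absolute constant $c_2>0$ such that the following holds for large $d$, $n\ge d^5$, and $\Gamma\ge1$. Consider a randomized method that returns a $\Gamma$-approximation with probability at least $2/3$ on every instance.*

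(a) *If it is a pass method with at most $n/d^2$ bits, its worst-case number of passes is at least*

$$\Big\lfloor c_2\big(d/(\Gamma^2\log n)\big)^{1/3}\Big\rfloor.$$

*This holds even for integer data bounded by $n^2$ in absolute value.*

(b) *Suppose instead that the data are real and the memory is unlimited, but that $B$ is accessed only through requests. A request returns an exact product $Bz$, or returns $B^TWB$ and $B^Tr$ with arbitrary entrywise errors of size at most $2^{-n/d^3}$. Here $W$ is diagonal and $\|W\|,\|r\|\le1$. Then the worst-case number of requests is at least*

$$\Big\lfloor c_2\big(d/(\Gamma^2\log n)\big)^{1/4}\Big\rfloor.$$

*Proof.* Let $k$ be the stated bound, and assume $k\ge1$. Take $s=1$ in (a) and $s=k$ in (b). Put $m=\lfloor d/k\rfloor$ and $M=\lfloor n/(2ks)\rfloor$.

Use the instance (5), with the layers listed in decreasing order. Give each of the $d-km$ unused variables its own unit row and a zero objective coefficient. Fill the remaining rows with zeros.

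By Lemma 5, with probability $1-o(1)$, the closed case has

$$\mathrm{val}\le\|u\|_1+2\sqrt k\,\|B^Tu-c\|\le7k\sqrt s,$$

while the open case has $\mathrm{val}\ge\sqrt{m/\log n}/(2C_0)$. For small $c_2$, the ratio of these bounds exceeds $4\Gamma$. A $\Gamma$-approximation therefore identifies the case.

For (a), multiply the entries of (5) by $n$ and round them to integers. This is done row by row. By Lemma 5(a), the entries are at most $n^2$, and the value changes by a factor $1+o(1)$ and an additive $o(1)$. The memory state after a layer is a function of that layer and the preceding state. So one pass is one round of a layer procedure with $\beta=\lfloor n/d^2\rfloor$ and no products. Here

$$k^3s\beta/M=O(k^4/d^2)=o(1).$$

For (b), one request is answered in one round with $\beta=O(m^2n/d^3)$, by adding the rounded contributions of the layers. Here

$$k^3s\beta/M=O(k^4/d)=o(1).$$

In both cases Theorem 8 excludes $k-1$ rounds. $\square$

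We finally verify that part (a) is sharp. The algorithm below is a variant of known methods, combining row reweighting [9] with width reduction [10]. We include it to check that the upper bound holds with the stated memory.

Let $a_i^T$ be the rows of $B$, and let $\mu=1/\mathrm{val}(B,c)$. For positive weights $w$, put

$$Q=\sum_iw_ia_ia_i^T,\qquad z=\frac{Q^{-1}c}{c^TQ^{-1}c},\qquad E=z^TQz.$$

The vector $z$ minimizes $z^TQz$ subject to $c^Tz=1$. Thus $E$ is nondecreasing in $w$, and $E\le\mu^2\|w\|_1$.

**Algorithm 13.** Put

$$U=1+d\lceil\log_2n\rceil,\quad\gamma=\frac{\Gamma}{4\log_2n},\quad T=\lceil(U/\gamma^2)^{1/3}\rceil,\quad\rho=\gamma T.$$

*Step 1.* Start from $w_i=1/n$. Repeat $\lceil\log_2n\rceil$ times: double every $w_i$ for which $a_i^TQ^{-1}a_i>1$. Let $E_0$ be the resulting value of $E$.

*Step 2.* For each power of two $h\in[\frac12\sqrt{E_0/U},2\sqrt{E_0}]$, repeat the following on a separate copy of the weights. The copies run in parallel.

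- If $E>h^2\|w\|_1$, reject $h$ and stop.
- Otherwise, if some row has $|a_i^Tz|>\rho h$, add $1$ to the weight of the first such row.
- Otherwise, multiply every $w_i$ by $1+|a_i^Tz|/(\rho h)$ and round it up to a multiple of $1/n$. After $T$ such updates, accept $h$ and stop.

*Step 3.* For the smallest accepted $h$, return $2/(\Gamma h)$.

**Theorem 14.** *Let $d$ be large, $n\ge d^5$, and $\Gamma\ge16\log_2n$. For integer data bounded by $n^2$, Algorithm 13 returns a $\Gamma$-approximation. It uses at most $n/d^2$ bits and*

$$O\big((1+(d/\Gamma^2)^{1/3})\log n\big)$$

*passes.*

*Proof.* We always have $w_ia_i^TQ^{-1}a_i\le1$ and $\sum_iw_ia_i^TQ^{-1}a_i=d$. Since $Q$ only increases, Step 1 ends with $a_i^TQ^{-1}a_i\le1$ for all $i$, and this persists. Each repetition adds weight at most $d$, so it ends with $\|w\|_1\le U$. Hence

$$\sqrt{E_0/U}\le\mu\le\sqrt{E_0}.$$

Fix $h$. Rejection implies $\mu>h$.

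An additive update raises $E$ by at least $\rho^2h^2/2$. Indeed, if $c^T\Delta=0$, the new energy of $z+\Delta$ is

$$E+\Delta^TQ\Delta+(a_i^Tz+a_i^T\Delta)^2\ge E+(a_i^T\Delta)^2+(a_i^Tz+a_i^T\Delta)^2\ge E+\tfrac12(a_i^Tz)^2.$$

By the Cauchy–Schwarz inequality, a multiplicative update multiplies $\|w\|_1$ by at most $1+1/\rho$, and rounding adds at most $1$. After $R$ additive updates we therefore have $\|w\|_1\le3(U+R+T)$. If the rejection test is then passed,

$$R\rho^2/2\le3(U+R+T).$$

Since $\rho\ge4$, there are $O(1+U/\rho^2)=O(T)$ additive updates. In particular, $\|w\|_1\le n$ throughout.

Suppose that $h$ is accepted, and let $z^1,\dots,z^T$ be the vectors used in the multiplicative updates. No weight has grown by more than a factor $n^2$. Since $1+t\ge2^t$ on $[0,1]$, we get

$$\sum_t|a_i^Tz^t|\le2\rho h\log_2n\quad\text{for all }i.$$

Averaging the $z^t$ gives $\mu\le\Gamma h/2$.

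The largest $h$ is at least $\mu$, so it is accepted. The smallest accepted $h$ satisfies $h/2\le\mu$, either because $h/2$ was rejected or because $h$ is the smallest candidate. Thus the output is a $\Gamma$-approximation.

Each update needs $O(1)$ passes. The weights can be recomputed row by row from the earlier matrices $Q$ and the indices of the additive updates. Each $Q$ has entries in $\frac1n\mathbb Z$ of size $n^{O(1)}$. The total memory is therefore $O(d^{7/3}\log^3n)\le n/d^2$ bits. $\square$

## 6. Conclusion

Symmetry and positive definiteness do not permit a polylogarithmic number of Newton systems for (1), even with eigenvalues in $[2,n]$ and relative error $1/2$. Within Definition 1, no choice of penalty function, continuation schedule, active-set rule, or barrier changes this. For pass methods with $n/d^2$ bits, $n\ge d^5$, and $16\log_2n\le\Gamma\le\sqrt d$, the number of passes needed for a $\Gamma$-approximation of $\mathrm{val}(B,c)$ is $(d/\Gamma^2)^{1/3}$, up to factors logarithmic in $n$.

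We do not claim that the exponent $1/12$ in Theorem 10 is sharp. Determining the true exponent, and deciding whether $1/4$ in Theorem 12(b) can be raised to $1/3$, are left open.
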